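\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diff}{\,\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\title{Short Proofs of Mesoscopic Variance Formulas\\ for Two Ensembles of Quantum Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the two variance formulas of Maltsev and Osman for band-limited linear statistics of random quantum graphs. For random $d$-regular graphs with symmetric equi-transmitting vertex matrices and independent edge lengths, we obtain the GOE variance on scales $\eta\gg N^{-1/3}$, after a necessary subtraction of the Weyl term. Here the edges at each vertex are ordered at random; arbitrary orderings are allowed for Schwartz test functions on polynomial scales at sufficiently high energy. For complete graphs with Haar vertex matrices, we obtain the GUE variance for $\eta\gg N^{-1/2}$ when the lengths are bounded and their average is bounded below. The first proof uses unitarity to bound the sum over all walks on a subgraph at once. The second rests on P\'olya's urn identity.
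\end{abstract}

\section{Introduction}

A quantum graph describes waves that travel along the edges of a network and scatter at its vertices. Such graphs have been a testing ground for the Bohigas--Giannoni--Schmit conjecture \cite{BGS} since the work of Kottos and Smilansky \cite{KS}, because an exact trace formula relates their spectra to closed walks.

One signature of random matrix behaviour is the variance of a linear statistic $\sum_j h((k_j-\lambda)/\eta)$ in a window that is small but contains many eigenvalues. With the Fourier normalisation used below, its limit is $4\int_0^\infty x|\hat h(x)|^2\diff x$ for the Gaussian Orthogonal Ensemble (GOE) and half of this for the Gaussian Unitary Ensemble (GUE).

Maltsev and Osman \cite{MO,MO2} obtained these values for two ensembles. The first places the equi-transmitting matrices of \cite{HSW} on a random regular graph. The second, due to Kottos and Schanz \cite{KSch}, places Haar unitaries on a complete graph. Their outline, which follows Rudnick's for hyperbolic surfaces \cite{R} and which we keep, is that cycles give the answer and all other walks are negligible. Lee \cite{Lee} has since used cycle counts to treat the adjacency matrix of a random regular graph on scales $\eta\gg1/\log N$.

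The work lies in discarding the other walks, and this is the step that we simplify. For the first ensemble, \cite{MO,MO2} estimate non-simple geodesics and then classify pairs of geodesics by their common segments, and \cite{MO2} also uses Friedman's eigenvalue theorem \cite{F}. We count only subgraphs. The sum over all closed walks in a subgraph is an integral of $\arg\det(1-W)$, where $W$ is a contraction whose size depends only on how much the subgraph branches. It is therefore bounded, however long the walks are. Suppressing vertices of degree two is standard in the trace method \cite{BS,F}, and Schanz and Smilansky \cite{SS} evaluated orbit sums on a small graph from its spectrum, but we have not seen the resulting bound, Lemma \ref{lem:branched}, elsewhere.

For the second ensemble we keep the orthogonality argument and the count of Eulerian orderings from \cite{MO}. Tracking edge multiplicities saves one product of factorials, and what remains can be summed exactly. This replaces the set partitions, generating functions and saddle point analysis of \cite{MO}.

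Section \ref{s:results} states the theorems and compares them with those of \cite{MO,MO2}. Section \ref{s:trace} contains the trace formula, Sections \ref{s:one} and \ref{s:two} contain the proofs, and Section \ref{s:remarks} has two remarks.

\section{Main Results}\label{s:results}

Let $G$ be a finite simple graph with edge lengths $l_{vw}=l_{wv}>0$ and total length $L$. Each vertex $v$ carries a unitary matrix $U^{(v)}$ of size $\deg v$ and an ordering $f_v$ of its neighbours, through which we index the entries of $U^{(v)}$ by neighbours. Let $U(k)$ be the matrix on directed edges with
\[
U(k)_{(v_0,v_1),(v_1,v_2)}=e^{ikl_{v_0v_1}}U^{(v_1)}_{v_0,v_2}
\]
and all other entries zero. The \textbf{eigenvalues} $k_j$ are all the real solutions of $\det(1-U(k))=0$, counted with multiplicity $\dim\ker(1-U(k))$.

\begin{definition}[Model 1]
Fix $d\ge3$ and an absolutely continuous probability measure $\mu$ with compact support in $(0,\infty)$. The graph $G$ is uniform among $d$-regular graphs on $[N]$, and the lengths are independent with law $\mu$. Each $U^{(v)}$ is a given symmetric unitary that is \textbf{equi-transmitting}: its diagonal is zero and its other entries have modulus $(d-1)^{-1/2}$.
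\end{definition}

\begin{definition}[Model 2]
The graph is $K_{N+1}$, the lengths and orderings are deterministic, and the $U^{(v)}$ are independent and Haar distributed on $\mathrm U(N)$.
\end{definition}

Throughout, $h$ is a real function whose Fourier transform $\hat h(x)=\frac1{2\pi}\int h(u)e^{iux}\diff u$ is Lipschitz and supported in some interval $[-a,a]$. By Plancherel and Cauchy--Schwarz, $h,h'\in L^1$. Put
\[
\mathcal L=\sum_j h\Bigl(\frac{k_j-\lambda}{\eta}\Bigr),\qquad X=\mathcal L-2\eta\hat h(0)L,\qquad \chi(k)=\int e^{ikx}\mu(\mathrm dx).
\]
Thus $X$ is the linear statistic with its Weyl term removed.

\begin{theorem}\label{thm1}
In Model 1, fix $\lambda_0,\epsilon>0$, and let $\lambda\ge\lambda_0$ and $N^{-1/3}\le\eta\le1$. Assume one of the following.
\begin{itemize}
\item[(a)] Given $G$, the orderings $f_v$ are uniform, and independent of each other and of the lengths.
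\item[(b)] The orderings are arbitrary functions of $G$, $h$ is Schwartz, $\eta\le N^{-\epsilon}$, and $|\chi(k)|\le\frac12(d-1)^{-1/2}$ for all $k\ge\lambda/2$.
\end{itemize}
Then, with an implied constant depending only on $d,\mu,h,\lambda_0,\epsilon$,
\begin{equation}\label{eq:thm1}
\Var X=4\int_0^\infty x|\hat h(x)|^2\diff x+O\Bigl(\eta^{1/2}+\frac1{N\eta^3}\Bigr).
\end{equation}
\end{theorem}

\begin{theorem}\label{thm2}
In Model 2, suppose that all lengths are at most $l_+$ and that their average is at least $l_->0$. For $\lambda\in\mathbb R$ and $N^{-1/2}\le\eta\le1$, with an implied constant depending only on $h,l_\pm$,
\begin{equation}\label{eq:thm2}
\Var\mathcal L=2\int_0^\infty x|\hat h(x)|^2\diff x+O\Bigl(\eta^{1/2}+\frac1{N\eta^2}\Bigr).
\end{equation}
\end{theorem}

These statements compare with Theorems 2.1 and 2.2 of \cite{MO} as follows.

\emph{Centring.} In \cite{MO}, \eqref{eq:thm1} is stated for $\mathcal L$. That is the same statement if $\hat h(0)=0$, and it is false otherwise (Section \ref{s:weyl}). The revision \cite{MO2} notes the problem and proposes removing the Weyl term. It assumes $d>10$, real matrices and a differentiable density, and has $1/(N\eta^4)$ in the error. We obtain the original $1/(N\eta^3)$ for every admissible $d\ge3$.

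\emph{Orderings.} The $f_v$ are not specified in Model 1 of \cite{MO}. Case (a) is what results from generating $G$ by pairing numbered half-edges, conditioned on simplicity. It needs no threshold of the form $\lambda>c_\mu\sqrt{d-1}$, which \cite{MO} assumes. That threshold implies the condition on $\chi$ in (b) if $\mu$ has a density of bounded variation; for general $\mu$ the condition holds for large $\lambda$. We make no claim for arbitrary orderings outside (b).

\emph{Lengths and test functions.} Theorem \ref{thm2} covers bounded lengths whose Ces\`aro means have a positive limit, and the rate of convergence no longer appears in the error. The Lipschitz condition corresponds to the use of $\|\hat h'\|_\infty$ in \cite{MO}.

\emph{Scales.} The theorems of \cite{MO} are printed for $\eta>0$, but are argued and used within the ranges above. Outside these ranges the error term dominates the main term, and we do not treat that case.

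\section{Trace Formula}\label{s:trace}

A \textbf{walk} of $n$ steps is a sequence $\gamma=(v_0,\dots,v_{n+1})$ of consecutively adjacent vertices. Its amplitude and length are
\[
A_\gamma=\prod_{t=1}^nU^{(v_t)}_{v_{t-1},v_{t+1}},\qquad l_\gamma=\sum_{t=1}^{n}l_{v_{t-1}v_t}.
\]
An entry of $U(k)^n$ is the sum of $A_\gamma e^{ikl_\gamma}$ over walks with given initial edge $(v_0,v_1)$ and final edge $(v_n,v_{n+1})$. Let $\mathcal W_n$ be the set of \textbf{closed} walks, for which these two edges agree. The function $\psi(y)=y\hat h(y)$ is bounded and Lipschitz, and $\psi(0)=0$. Set
\begin{equation}\label{eq:g}
g(x)=e^{i\lambda x}\psi(\eta x)=\frac i{2\pi}\int h'(u)e^{i(\lambda+\eta u)x}\diff u.
\end{equation}
For a $D\times D$ contraction $W$ with eigenvalues $w_j$ and for $0<r<1$, define
\begin{equation}\label{eq:Phi}
\Phi_r(W)=\Im\sum_{n\ge1}\frac{r^n}n\tr W^n=-\sum_j\arg(1-rw_j),\qquad\text{so that}\quad|\Phi_r(W)|\le\frac{\pi D}2.
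\end{equation}
The next formula is well known \cite{KS,BE}. We recall the proof since we use both forms.

\begin{lemma}
We have
\begin{equation}\label{eq:trace}
X=-\frac1\pi\lim_{r\uparrow1}\int h'(u)\,\Phi_r\bigl(U(\lambda+\eta u)\bigr)\diff u
=2\Re\sum_{n\ge1}\frac1n\sum_{\gamma\in\mathcal W_n}A_\gamma\, g(l_\gamma).
\end{equation}
\end{lemma}
\begin{proof}
Write the eigenvalues of $U(k)$ as $e^{i\theta_j(k)}$ with $\theta_j$ analytic. First order perturbation theory gives $\theta_j'\ge\min l_{vw}>0$ and $\sum_j\theta_j'=2L$. Hence $\sum_j\lfloor\theta_j(k)/2\pi\rfloor$ is a counting function for the spectrum. By the Fourier series of the fractional part, it equals $Lk/\pi+\pi^{-1}\lim_{r\uparrow1}\Phi_r(U(k))$ plus a constant, almost everywhere. Integration by parts gives the first equality. Integrating \eqref{eq:Phi} termwise gives the second, in which only finitely many terms are nonzero.
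\end{proof}

In particular $|X|$ is at most $\|h'\|_1$ times the number of edges, so we may assume that $N$ is large. Below, $c,C$ and the constants in $O(\cdot)$ and $\lesssim$ have the dependence allowed in the theorems, and $\bar l$ is the mean edge length: the mean of $\mu$ in Model 1 and the average in Model 2. Both main terms come from the following sum.

\begin{lemma}\label{lem:diag}
Let $\ell_n$ be random variables with $\E(\ell_n-n\bar l)^2\lesssim n$. If $T\ge2a/(\eta\bar l)$ and $n_0\in\{2,3\}$, then
\[
\sum_{n_0\le n\le T}\frac{\E|g(\ell_n)|^2}n=\int_0^\infty x|\hat h(x)|^2\diff x+O(\eta^{1/2}).
\]
\end{lemma}
\begin{proof}
For $n>2a/(\eta\bar l)$, Chebyshev's inequality gives $\mathbb P(g(\ell_n)\ne0)\lesssim1/n$, so these terms total $O(\eta)$. In the other terms, replacing $\ell_n$ by $n\bar l$ costs $O(\sum_{n\lesssim1/\eta}\eta/\sqrt n)=O(\eta^{1/2})$, since $|\psi|^2$ is Lipschitz. What is left is a Riemann sum of mesh $\eta\bar l$, which differs from the integral by $O(\eta)$.
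\end{proof}

\section{Proof of Theorem \ref{thm1}}\label{s:one}

We assume (a) until Section \ref{s:b}. Let $T=\lceil2a/(\eta\min\operatorname{supp}\mu)\rceil$. Only walks with at most $T$ steps contribute to \eqref{eq:trace}, and $T^3/N\lesssim1/(N\eta^3)\le1$.

Write $X=\sum_{H\subset G}X_H$, where $X_H$ collects the walks whose set of undirected edges is exactly $H$. Walks of nonzero amplitude do not backtrack. So $X_H=0$ unless $H$ is connected, has minimum degree at least two, and has $|H|\le T$ edges.

Call a nonempty graph \textbf{branched} if its minimum degree is at least two and none of its components is a cycle. Its \textbf{branch vertices}, those of degree at least three, cut it into $q=q(H)$ \textbf{chains}. These are paths, possibly closed, whose interior vertices have degree two.

We use one standard fact about $G$, which goes back to McKay \cite{McK}; see \cite[Theorem 4]{GO}. For fixed $d$ and any $H\subset K_N$ with $|H|\le\sqrt N$,
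\begin{equation}\label{eq:prob}
\mathbb P(H\subset G)=\Bigl(1+O\Bigl(\frac{|H|^2}N\Bigr)\Bigr)p(H),\qquad p(H)=(Nd)^{-|H|}\prod_v(d)_{\deg_Hv},
\end{equation}
where $(d)_j$ is the falling factorial. We write $\E_G$ for expectation given $G$.

\subsection{Branched subgraphs}

\begin{lemma}\label{lem:count}
For each fixed $K$, summing over branched $H\subset K_N$ with $|H|\le2T$, we have
\[
\sum_HK^{q(H)}(d-1)^{-|H|}p(H)\lesssim T^3/N.
\]
\end{lemma}
\begin{proof}
Suppose that $p(H)\neq0$ and that $H$ has $s$ branch vertices and $q$ chains. Then $3s\le2q\le ds$ and $(d-1)^{-|H|}p(H)\le2^qN^{-|H|}$. To specify $H$, choose the branch vertices, the ends of the chains, their numbers of edges, and the $|H|-q$ interior vertices. Each $H$ arises in at least $q!$ ways, so these graphs contribute at most
\[
\frac1{q!}\cdot\frac{N^s}{s!}\,s^{2q}\binom{2T}q\frac{(2K)^q}{N^q}\le\frac{(CT)^q}{s!\,N^{q-s}}\le\frac{C^q}{s!}\Bigl(\frac{T^3}N\Bigr)^{q-s}.
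\]
Here we used $s^q\le q^q\le e^qq!$ and $q\le3(q-s)$. Since $q-s\ge1$, $T^3/N\lesssim1$ and $q\le ds/2$, the sum over $s$ and $q$ is $O(T^3/N)$.
\end{proof}

The next lemma is the main step. Put $Q_H=\sum_{H_1\cup H_2=H}X_{H_1}X_{H_2}$.

\begin{lemma}\label{lem:branched}
If $H\subset G$ is branched and has $q$ chains, then
\[
|\E_GX_H|+|\E_GQ_H|\le C^q(d-1)^{-|H|}.
\]
\end{lemma}
\begin{proof}
For a set $J$ of chains, let $X(J)$ collect the walks in \eqref{eq:trace} that stay in their union. A closed walk in $H$ that does not backtrack traverses whole chains, so by inclusion--exclusion
\begin{equation}\label{eq:IE}
X_H=\sum_J(-1)^{q-|J|}X(J),\qquad Q_H=\sum_J(-1)^{q-|J|}X(J)^2.
\end{equation}

\emph{Step 1: each chain is a single variable.} Let the chain $c$ have $|c|$ edges and length $l_c$. Let $t_c(k)$ be $e^{ikl_c}$ times the product of the matrix entries met at its interior vertices. By symmetry of the matrices, this is the same in both directions. The entries at different vertices are independent. Each is a uniformly chosen off-diagonal entry of its matrix, so its mean has modulus $|\langle\mathbf1,U^{(v)}\mathbf1\rangle|/(d(d-1))\le1/(d-1)$. Therefore, for real $k$,
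\begin{equation}\label{eq:chain}
|\E_Gt_c(k)|\le(d-1)^{1-|c|}=|t_c(k)|^2.
\end{equation}

For $t$ in the closed unit polydisc of $\mathbb C^q$, define a matrix $W(t)$ on the $2q$ oriented chains. If $c$ ends at the vertex $v$ where $c'$ begins, then $W(t)_{cc'}$ is $t_c$ times the entry of $U^{(v)}$ that leads from $c$ into $c'$. Otherwise it is zero. Up to permutations of rows and columns, $W(1,\dots,1)$ is a direct sum of submatrices of unitaries. Hence $W(t)$ is a contraction. The function $F_r(t)=\Phi_r(W(t))$ is continuous on the closed polydisc, harmonic in each $t_c$, and bounded by $\pi q$.

In the sums \eqref{eq:Phi} and \eqref{eq:trace}, the rotations of a $j$-fold repetition of a primitive closed walk have total weight $1/j$, whether steps are counted in edges or in chains. Termwise integration therefore gives
\begin{equation}\label{eq:XJ}
X(J)=-\frac1\pi\lim_{r\uparrow1}\int h'(u)\,F_r\bigl(t^J(\lambda+\eta u)\bigr)\diff u,
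\end{equation}
where $t^J$ is $t$ with its coordinates outside $J$ set to zero.

\emph{Step 2: averaging.} Let $P_t$ be harmonic measure on the unit circle seen from $t$, with $P_t=\delta_t$ if $|t|=1$. In total variation,
\[
P_t(\mathrm dz)=\bigl(1+2\Re(t\bar z)\bigr)P_0(\mathrm dz)+O(|t|^2),\qquad|t|\le1.
\]
This follows from the series for the Poisson kernel if $|t|\le1/2$, and is trivial otherwise. By \eqref{eq:chain}, for any real $k,k'$ the signed measure
\[
\nu_c=\E_G\bigl[P_{t_c(k)}\otimes P_{t_c(k')}\bigr]-P_0\otimes P_0
\]
has total variation at most $C(d-1)^{-|c|}$.

Condition on $G$ and on the orderings at the branch vertices. This fixes $F_r$, while the pairs $(t_c(k),t_c(k'))$ keep their laws and are independent for different $c$. Applying the Poisson formula in each variable and expanding the product of the $\nu_c$, we find
\[
\E\sum_J(-1)^{q-|J|}F_r\bigl(t^J(k)\bigr)F_r\bigl(t^J(k')\bigr)=\int F_r(z)F_r(z')\prod_c\nu_c(\mathrm dz_c,\mathrm dz_c').
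\]
The right side has modulus at most $(\pi q)^2C^q(d-1)^{-|H|}$, uniformly in $r,k,k'$. With \eqref{eq:IE}, \eqref{eq:XJ} and $h'\in L^1$, this proves the bound for $Q_H$. Replacing the second factor $F_r$ by $1$ proves the bound for $X_H$.
\end{proof}

\subsection{Cycles and the variance}

\begin{lemma}\label{lem:cycle}
If $H\subset G$ is a cycle with $m$ edges and length $\ell_m$, then
\[
|\E_GX_H|\lesssim\frac{\eta\sqrt m}{(d-1)^m},\qquad
\E_GX_H^2=\frac{8\,\E|g(\ell_m)|^2+O(\eta\sqrt m)}{(d-1)^m}.
\]
\end{lemma}
\begin{proof}
Both orientations of $H$ have the same amplitude $\tau$, which is independent of $\ell_m$. As in \eqref{eq:chain}, $|\E_G\tau|\le|\tau|^2=(d-1)^{-m}$. Summing over repetitions,
\begin{equation}\label{eq:cycle}
X_H=4\Re\sum_{j\ge1}\frac{\tau^j}jg(j\ell_m)=4\Re\bigl(\tau g(\ell_m)\bigr)+O(\eta m|\tau|^2).
\end{equation}
Since $\mu$ is absolutely continuous, $\rho=\sup_{k\ge\lambda_0}|\chi(k)|<1$. Replacing $\ell_m$ by $m\bar l$ inside $\psi$ gives
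\[
|\E g(j\ell_m)|\le\rho^m|\psi(\eta jm\bar l)|+Cj\eta\sqrt m\lesssim j\eta\sqrt m,
\]
which proves the first claim. In the same way $|\E g(\ell_m)^2|\lesssim\eta\sqrt m$. Now $|X_H|\lesssim|\tau|$, so \eqref{eq:cycle} gives
\[
X_H^2=8|\tau|^2|g(\ell_m)|^2+8\Re\bigl(\tau^2g(\ell_m)^2\bigr)+O(\eta m|\tau|^3).
\]
The second claim follows because $m|\tau|\lesssim1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1} under (a)]
The sum of $p(H)$ over the $m$-cycles of $K_N$ is
\[
\frac{(N)_m}{N^m}\cdot\frac{(d-1)^m}{2m}=\bigl(1+O(m^2/N)\bigr)\frac{(d-1)^m}{2m}.
\]
Let $b(H)$ be the deterministic bound on $|\E_GX_H|$ from Lemma \ref{lem:branched} or \ref{lem:cycle}. Summing over cycles and connected branched graphs with at most $T$ edges, Lemma \ref{lem:count} gives
\[
|\E X|\lesssim S:=\sum_Hp(H)b(H)\lesssim\sum_{m\le T}\frac\eta{\sqrt m}+\frac{T^3}N\lesssim\eta^{1/2}+\frac{T^3}N.
\]
The pairs that contribute to $\E X^2=\E\sum X_{H_1}X_{H_2}$ are of three kinds.
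\begin{enumerate}
\item $H_1\cup H_2$ is branched. These contribute $O(T^3/N)$ by Lemmas \ref{lem:count} and \ref{lem:branched}.
\item $H_1$ and $H_2$ are vertex-disjoint and at least one is a cycle. Then $X_{H_1}$ and $X_{H_2}$ are independent given $G$, and $p(H_1\cup H_2)=p(H_1)p(H_2)$. These contribute $O(S^2)$.
\item $H_1=H_2$ is a cycle. By Lemmas \ref{lem:cycle} and \ref{lem:diag}, these contribute
\[
\sum_{m=3}^T\frac{1+O(m^2/N)}{2m}\Bigl(8\,\E|g(\ell_m)|^2+O(\eta\sqrt m)\Bigr)
=4\int_0^\infty x|\hat h(x)|^2\diff x+O\Bigl(\eta^{1/2}+\frac{T^2}N\Bigr).
\]
\end{enumerate}
Since $S^2\lesssim S$, this proves \eqref{eq:thm1}.
\end{proof}

\subsection{Arbitrary orderings}\label{s:b}

Assume (b). The randomness of the orderings was used only for \eqref{eq:chain} and for the mean of the term $j=1$ in \eqref{eq:cycle}. The lengths give the same cancellation when $k\ge\lambda/2$, so we first remove the other values of $k$.

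Let $\tilde h(u)=\beta(\eta u/\lambda)h(u)$, where $\beta$ is smooth, equals $1$ near $0$, and is supported in $[-\frac12,\frac12]$. Define $\tilde g$ from $\tilde h$ by \eqref{eq:g}. Since $h$ is Schwartz and $\eta\le N^{-\epsilon}$, both $\|h'-\tilde h'\|_1$ and $\|g-\tilde g\|_\infty$ are $O(N^{-3})$. Let $\kappa$ be the de la Vall\'ee Poussin kernel: it is real, $\|\kappa\|_1\le3$, and $\omega(n)=\int_0^{2\pi}e^{in\theta}\kappa(\theta)\diff\theta$ equals $1$ for $0\le n\le T$ and $0$ for $n\ge2T$. Inserting $\omega(n)$ in the last sum of \eqref{eq:trace} changes nothing. As $|\tr U(k)^n|\le Nd$, it follows from \eqref{eq:g} that
\[
\tilde X:=2\Re\sum_{n\ge1}\frac{\omega(n)}n\sum_{\gamma\in\mathcal W_n}A_\gamma\tilde g(l_\gamma)=X+O(1/N).
\]
It thus suffices to check Lemmas \ref{lem:branched} and \ref{lem:cycle} for $\tilde X$. The argument above then applies with $2T$ in place of $T$.

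In \eqref{eq:XJ}, replace $h'$ by $\tilde h'$, multiply each $t_c$ by $e^{i|c|\theta}$, and integrate also against $\kappa(\theta)\diff\theta$. Only $k\ge\lambda/2$ occurs, and there $|\E_Gt_c(k)|=(d-1)^{(1-|c|)/2}|\chi(k)|^{|c|}$ satisfies \eqref{eq:chain}. So Lemma \ref{lem:branched} holds for $\tilde X$.

In \eqref{eq:cycle}, the $j$th term changes by $O(N^{-3}|\tau|^j)$. This is within the errors of Lemma \ref{lem:cycle}, except in the mean of the term $j=1$. For that term, with $k=\lambda+\eta u$,
\[
|\tau\,\E\tilde g(\ell_m)|=\frac{\eta|\tau|}{2\pi}\Bigl|\int\tilde h(u)\,\E\bigl[\ell_me^{ik\ell_m}\bigr]\diff u\Bigr|
\lesssim\eta m|\tau|\sup_{k\ge\lambda/2}|\chi(k)|^{m-1}\lesssim\frac{\eta}{(d-1)^m}.
\]
This completes the proof of Theorem \ref{thm1}.\qed

\section{Proof of Theorem \ref{thm2}}\label{s:two}

For a walk of $n$ steps, let $m_{vw}$ be the number of $t\in[n]$ with $(v_t,v_{t+1})=(v,w)$, and call the array $(m_{vw})$ its \textbf{type}. Multiplying column $w$ of each $U^{(v)}$ by a phase $z_{vw}$ preserves the joint law of the matrices, and multiplies $A_\gamma$ by $\prod z_{vw}^{m_{vw}}$. Hence $\E A_\gamma=\E A_\gamma A_{\gamma'}=0$, and amplitudes of different types are orthogonal. Since $L$ is deterministic, \eqref{eq:trace} gives
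\begin{equation}\label{eq:types}
\frac12\Var\mathcal L=\sum_{n\ge2}\frac1{n^2}\sum_\Gamma|g(l_\Gamma)|^2\,\E\Bigl|\sum_{\gamma\in\Gamma}A_\gamma\Bigr|^2,
\end{equation}
where $\Gamma$ runs over the classes of equal type in $\mathcal W_n$ and $l_\Gamma$ is their common length.

Let $m_v$ be the number of occurrences of $v$ in the word $v_1\cdots v_n$, and put $M=\prod_vm_v!$. Appending $v$ to a word of length $t$ multiplies $M$ by $m_v+1$, and these factors sum over $v$ to $N+1+t$. This gives P\'olya's urn identity
\begin{equation}\label{eq:polya}
\sum_{v_1,\dots,v_n\in[N+1]}M=(N+1)(N+2)\cdots(N+n).
\end{equation}

\begin{lemma}\label{lem:type}
Let $\Gamma$ be a set of walks of $n<N$ steps, all of one type, with at most $s$ different initial edges. Then
\[
\E\Bigl|\sum_{\gamma\in\Gamma}A_\gamma\Bigr|^2\le\frac s{(N-n)^n}\sum_{\gamma\in\Gamma}M(\gamma).
\]
\end{lemma}
\begin{proof}
A walk is determined by its initial edge and the order of its exits from each vertex, so $|\Gamma|\le sM/\prod m_{vw}!$.

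Given fewer than $n$ other columns, a column of $U^{(v)}$ is uniform on the unit sphere of a subspace of dimension $D>N-n$. The $2m$th absolute moment of each entry is then at most $m!/(D(D+1)\cdots(D+m-1))\le m!/(N-n)^m$. By H\"older's inequality, the same bound holds for the mean of a product of $m$ squared moduli of entries of that column. Exposing the columns used by $\gamma$ one at a time gives $\E|A_\gamma|^2\le(N-n)^{-n}\prod m_{vw}!$. The claim follows by Cauchy--Schwarz.
\end{proof}

Let $T$ be the least even integer above $K(\eta^{-1}+\log N)$, where $K\ge2a/l_-$ is a large constant. Then $T\lesssim\sqrt N$ and $T^2/N\lesssim\eta^{1/2}+1/(N\eta^2)$. We split \eqref{eq:types} into three parts.

\paragraph{Cycles with $n\le T$.} If $v_1,\dots,v_n$ are distinct, the class consists of $n$ rotations with a common amplitude, and $\E|A_\gamma|^2=N^{-n}$. For each $n$, these classes contribute $n^{-1}N^{-n}\sum|g(l_\gamma)|^2$, summed over words with distinct letters.

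Put $l_{vv}=\bar l$ and $\ell_n=l_{v_1v_2}+\dots+l_{v_nv_1}$, where the $v_t$ are now independent and uniform in $[N+1]$. A letter is repeated with probability $O(n^2/N)$, so the contribution is $n^{-1}(\E|g(\ell_n)|^2+O(n^2/N))$. Each summand of $\ell_n$ is bounded, has mean $\bar l$, and is independent of all but at most two others. Hence Lemma \ref{lem:diag} applies, and the total is
\[
\int_0^\infty x|\hat h(x)|^2\diff x+O\bigl(\eta^{1/2}+T^2/N\bigr).
\]

\paragraph{Other walks with $n\le T$.} A class of closed walks has at most $n$ initial edges. By Lemma \ref{lem:type} and \eqref{eq:polya}, the classes with a repeated vertex contribute at most
\[
\sum_{n\le T}\frac{\|g\|_\infty^2}n\cdot\frac{(N+1)\cdots(N+n)-(N+1)_n}{(N-n)^n}\lesssim\sum_{n\le T}\frac nN\lesssim\frac{T^2}N,
\]
because each of the three products is $N^ne^{O(n^2/N)}$.

\paragraph{Walks with $n>T$.} If the lengths are bounded below, there are no such terms for large $K$ and the proof is complete. In general, let $B=U(i)$, which is a contraction. Since $|g(x)|\lesssim e^{a/\eta-x}$, orthogonality bounds this part by
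\[
Ce^{2a/\eta}\sum_{n>T}\frac{\E|\tr B^n|^2}{n^2}\lesssim e^{2a/\eta}N^2\,\E\|B^T\|_{\mathrm{HS}}^2.
\]
Apply orthogonality and Lemma \ref{lem:type}, with $s=1$, to each entry of $B^T$. Keeping only every second edge length gives
\[
\E\|B^T\|_{\mathrm{HS}}^2\le\frac{N^2}{(N-T)^T}\sum_{v_1,\dots,v_T}M\prod_{j=1}^{T/2}e^{-2l_{v_{2j-1}v_{2j}}}.
\]
Now append the letters two at a time. The factors by which a pair $v,w$ multiplies $M$ are at least $1$, and their sum is at most $(N+T)^2$. The weights $e^{-2l_{vw}}$ lower this sum by at least $\sum_{v\ne w}(1-e^{-2l_{vw}})\ge cN^2$, where $c$ depends only on $l_\pm$. For large $N$ we get
\[
\E\|B^T\|_{\mathrm{HS}}^2\le N^2\Bigl(\frac{(N+T)^2-cN^2}{(N-T)^2}\Bigr)^{T/2}\le N^2e^{-cT/4}.
\]
This part is therefore $O(N^4e^{2a/\eta-cT/4})=O(1/N)$ if $K$ is large enough. Adding the three parts proves \eqref{eq:thm2}.\qed

\section{Further Remarks}\label{s:remarks}

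\subsection{The Weyl term}\label{s:weyl}
In Model 1, $L$ is a sum of $Nd/2$ independent lengths, each of variance $\sigma_\mu^2>0$. So $\Var(2\eta\hat h(0)L)=2Nd\eta^2\sigma_\mu^2\hat h(0)^2$. Under the hypotheses of Theorem \ref{thm1} we have $\Var X=O(1)$, and therefore
\[
\sqrt{\Var\mathcal L}=\sqrt{2Nd}\,\eta\,\sigma_\mu|\hat h(0)|+O(1).
\]
If $\hat h(0)\ne0$, this diverges throughout the range $\eta\ge N^{-1/3}$. Thus $X$ cannot be replaced by $\mathcal L$ in \eqref{eq:thm1}.

\subsection{The role of unitarity}
By \eqref{eq:prob}, $G$ contains $K_{d+1}$ with a probability that is only polynomially small in $N$. On this component, $\sum_{\gamma\in\mathcal W_n}|A_\gamma|$ grows like $(d-1)^{n/2}$, which outweighs that probability once $n\gg\log N$. Such subgraphs are examples of the tangles of \cite{F}. They need no separate treatment here, because Lemma \ref{lem:branched} sums the walks on a subgraph before any absolute value is taken.

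\end{document}
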